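# A SHORT PROOF OF FRÉCHET DIFFERENTIABILITY OF M-FUNCTIONALS UNDER CLARKE'S NONSMOOTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

Key Words: M-estimators, Fréchet derivative, Generalized Jacobian, Smoothing by convolution, Local uniqueness.

Mathematics subject classification: primary 62E20, secondary 62G35

Abbreviated Title: Fréchet Differentiability by Averaging.

## 1. INTRODUCTION

B.R. Clarke (1986) showed that corners in a psi function need not prevent an M-functional from being Fréchet differentiable. Under his conditions A′, the estimating equations have a locally unique root that is continuous at the model (his Theorem 3.1). His main result (Theorem 4.1) is that this root is Fréchet differentiable under two more assumptions: the expected psi function has a continuous derivative at the true parameter, and the bound (4.1) below holds. The proof quotes four propositions of nonsmooth analysis from F.H. Clarke (1983), among them the two halves of the Lipschitz inverse function theorem and the generalized mean value theorem. It also borrows a uniqueness argument from B.R. Clarke (1983).

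This paper proves both theorems, with their hypotheses unchanged, from one lemma of calculus. Conditions A′ confine the Jacobian of the estimating equations to a convex set of nonsingular matrices. That property survives averaging over the parameter, so the corners can be smoothed away. The outcome is an exact formula for the root, from which differentiability follows in one line. Beyond elementary analysis, the only result quoted is Rademacher's theorem, on which the statement of conditions A′ already rests.

Let $\mathcal G$ be the set of probability distributions on a separable metrizable space $R$. Let $\Theta$ be an open subset of Euclidean space $E^r$, and let $\psi:R\times\Theta\to E^r$. For $G\in\mathcal G$, write $I(\psi,G)$ for the set of solutions $\tau\in\Theta$ of

$$K_G(\tau)=\int_R\psi(x,\tau)\,dG(x)=0. \tag{1.1}$$

Fix $\theta\in\Theta$, and abbreviate the model distribution $F_\theta$ to $F$. As in the theorems to be proved, roots are selected by $\rho(G,\tau)=|\tau-\theta|$. Thus $T[G]=T[\psi,\rho,G]$ is the root nearest to $\theta$, and $T[G]=\infty$ if there is none. Given a metric $d_*$ on $\mathcal G$, Fréchet differentiability of $T$ at $F$ means that, for some linear $T_F'$,

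$$|T[G]-T[F]-T_F'(G-F)|=o(d_*(G,F))\quad\text{as } d_*(G,F)\to0. \tag{1.2}$$

The devices used here are known. Lemma 3.1 is a form of the inverse function theorem of F.H. Clarke (1976), of which Phien (2012) gives a quantitative version. Finding a zero of $f$ by minimizing $|f|^2$ is the textbook argument for smooth maps (Spivak 1965). F.H. Clarke applies it to the nonsmooth map itself, and his proof needs a separation theorem, an argument along almost all lines, and a chain rule for generalized gradients. Smoothing first avoids all three. The idea of approximating by smooth maps whose Jacobians lie in a prescribed set goes back to Warga (1976). Kondo and Tanaka (2014) use convolution to approximate Lipschitz maps of maximal rank by immersions. The contribution of this paper is to reduce the statistical theorems to these two steps.

The closest alternative is a fixed point argument. Yuan and Jennrich (1998) and Kuchibhotla (2018, Theorem 2.1) treat differentiable estimating equations in this way, and Han (2024, Theorem 7.4) uses Brouwer's theorem. The contraction argument can be adapted to Theorem 4.1. It then requires a mean value inequality for Lipschitz maps, the fixed point theorem, and a preliminary bound on $|T[G]-\theta|$. It also needs the Jacobians to be near a single matrix, which Theorem 3.1 does not assume. The proof below uses no fixed point theorem and no preliminary rate, and it covers both theorems at once.

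Other notions of differentiability for M-functionals are studied by Bednarski, Clarke and Kolkiewicz (1991), Heesterman and Gill (1992) and Fasano et al. (2012). I know of no published proof under conditions A′ other than the original, though I have not been able to consult the monograph of B.R. Clarke (2018).

Section 2 states the conditions. Sections 3 and 4 contain the whole proof, and section 5 gives two examples. The appendix has a short proof of the uniform convergence theorem used to check the conditions on the real line. Theorems are numbered as in the manuscript of B.R. Clarke (1986).

## 2. DEFINITIONS AND CONDITIONS A′

Write $U_\kappa(\theta)$ for the open ball of radius $\kappa$ about $\theta$, and $n(\epsilon,F)$ for the $d_*$-ball of radius $\epsilon$ about $F$. Let $B$ be the set of $r\times r$ matrices of operator norm at most one. Rademacher's theorem states that a locally Lipschitz map $f$ from an open subset of $E^r$ to $E^r$ is differentiable at Lebesgue almost every point. Its Jacobian matrix is denoted by $Jf$.

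**Definition 2.1:** *Let $f$ be Lipschitz near $\tau$. Consider the limits of $Jf(\tau_i)$ along sequences $\tau_i\to\tau$ of points of differentiability. Their convex hull is the generalized Jacobian $\partial f(\tau)$. It has maximal rank if all its members are nonsingular.*

These limits form a nonempty closed bounded set, so $\partial f(\tau)$ is compact and convex. It contains $Jf(\tau)$ whenever that matrix exists.

**Conditions A′:**

$A_0'$: $T[F]=\theta$. In particular $K_F(\theta)=0$.

$A_1'$: $\psi$ is bounded and continuous on $R\times D$, for a compact interval $D\subset\Theta$ having $\theta$ as an interior point.

$A_2'$: There is a constant $\alpha$ such that $|\psi(x,\tau)-\psi(x,\theta)|\le\alpha|\tau-\theta|$ for all $x\in R$ and all $\tau$ near $\theta$.

$A_3'$: $\partial K_F(\theta)$ has maximal rank.

$A_4'$: To each $\delta>0$ there corresponds an $\epsilon>0$ such that, for all $G\in n(\epsilon,F)$ and $\tau\in D$,

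$$|K_G(\tau)-K_F(\tau)|<\delta\qquad\text{and}\qquad\partial K_G(\tau)\subset\partial K_F(\tau)+\delta B.$$

**Remark 2.1:** Here, as in the original paper, generalized Jacobians are defined only for locally Lipschitz maps. It is therefore part of $A_3'$ and $A_4'$ that $K_F$ and $K_G$ are Lipschitz near the points concerned.

When $R$ is the real line $E$, the next theorem helps to verify $A_4'$ for the Kolmogorov distance $d_k$. It is not used in sections 3 and 4.

**Theorem 2.1:** *Let $\mathcal A$ be an equicontinuous class of real functions on $E$, all bounded in absolute value by $H$, and let $F$ be any distribution on $E$. For each $\delta>0$ there is an $\epsilon>0$ such that $d_k(G,F)\le\epsilon$ implies*

$$\sup_{f\in\mathcal A}\ \sup_I\left|\int_I f\,d(G-F)\right|<\delta,$$

*where $I$ ranges over all intervals, bounded or not.*

## 3. EXISTENCE AND UNIQUENESS OF THE ROOT

The following proof twice uses the fact that a compact convex set contains every average of its members with respect to a probability measure.

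**Lemma 3.1:** *Let $C$ be a compact convex set of nonsingular $r\times r$ matrices, and put*

$$c=\min\{|Ay|:A\in C,\ |y|=1\}>0.$$

*Let $U\subset E^r$ be an open set containing the closure $V$ of $U_\kappa(\theta)$. Suppose that $f:U\to E^r$ is locally Lipschitz, that $Jf\in C$ almost everywhere, and that $|f(\theta)|<c\kappa/2$. Then $f$ has exactly one zero $\tau^*$ in $U_\kappa(\theta)$, and*

$$\tau^*-\theta=-A^{-1}f(\theta)\quad\text{for some }A\in C. \tag{3.1}$$

**Proof of Lemma 3.1:** It suffices to prove two statements.

(a) For any $\sigma,\tau\in V$ there is an $A\in C$ with $f(\sigma)-f(\tau)=A(\sigma-\tau)$.

(b) $f$ has a zero $\tau^*$ in $V$.

Indeed, (a) makes $f$ one-to-one on $V$. Applied to $\tau^*$ and $\theta$ it gives (3.1), whence $|\tau^*-\theta|\le|f(\theta)|/c<\kappa$.

Suppose first that $f$ is smooth, with $Jf\in C$ throughout $V$. Then (a) holds with

$$A=\int_0^1Jf(\tau+t(\sigma-\tau))\,dt\in C.$$

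On the boundary of $V$ this gives $|f|\ge c\kappa-|f(\theta)|>|f(\theta)|$. The minimum of $|f|^2$ over $V$ is therefore attained at an interior point, where the gradient $2(Jf)^{\mathsf T}f$ vanishes. Since $Jf$ is nonsingular, $f=0$ there. This is (b).

In general, $f$ has a Lipschitz constant $L$ on a closed ball slightly larger than $V$. Take a smooth probability density $\varphi$ supported in the unit ball, and for small $h>0$ put

$$f_h(\tau)=\int f(\tau-hz)\,\varphi(z)\,dz.$$

This convolution is smooth near $V$, and $|f_h-f|\le Lh$ on $V$. The difference quotients of $f$ are bounded by $L$ and converge almost everywhere, so dominated convergence gives

$$Jf_h(\tau)=\int Jf(\tau-hz)\,\varphi(z)\,dz\in C\qquad(\tau\in V).$$

For small $h$ we also have $|f_h(\theta)|<c\kappa/2$, so $f_h$ satisfies (a) and (b). Now let $h\to0$. Statement (a) passes to $f$ because the set $\{A(\sigma-\tau):A\in C\}$ is closed. Statement (b) passes to $f$ because $\min_V|f|\le Lh$ for every small $h$. ∎

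The next result is Theorem 3.1 of B.R. Clarke (1986), with formula (3.2) added.

**Theorem 3.1:** *Suppose conditions A′ hold, and let $\kappa,\eta>0$ be given. There exist $\kappa^*\in(0,\kappa)$ and $\epsilon>0$ such that, for every $G\in n(\epsilon,F)$:*

*(i) $\partial K_G(\tau)$ has maximal rank for all $\tau\in U_{\kappa^*}(\theta)$;*

*(ii) $T[G]$ exists, and $I(\psi,G)\cap U_{\kappa^*}(\theta)=\{T[G]\}$;*

*(iii) there is a nonsingular matrix $A_G\in\partial K_F(\theta)+\eta B$ for which*

$$T[G]-\theta=-A_G^{-1}K_G(\theta). \tag{3.2}$$

*In particular, $T[G_j]\to\theta$ whenever $G_j\in n(\epsilon_j,F)$ and $\epsilon_j\to0$.*

**Proof of Theorem 3.1:** By $A_3'$, the compact set $\partial K_F(\theta)$ lies in the open set of nonsingular matrices. After decreasing $\eta$ if necessary, so does the compact convex set

$$C=\partial K_F(\theta)+\eta B.$$

Let $c$ be as in Lemma 3.1.

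The matrices $JK_F(\tau)$ are bounded near $\theta$, and all their cluster values as $\tau\to\theta$ lie in $\partial K_F(\theta)$. Hence on some open ball $U\subset D$ centred at $\theta$ they lie in $\partial K_F(\theta)+(\eta/2)B$. This set is closed and convex, so it also contains $\partial K_F(\tau)$ for every $\tau\in U$.

Choose $\kappa^*>0$ smaller than both $\kappa$ and the radius of $U$. Take $\epsilon$ from $A_4'$ with $\delta=\frac12\min(\eta,c\kappa^*)$. Since $K_F(\theta)=0$, every $G\in n(\epsilon,F)$ satisfies

$$\partial K_G(\tau)\subset C\quad(\tau\in U),\qquad |K_G(\theta)|<c\kappa^*/2.$$

This proves (i), and shows that Lemma 3.1 applies to $f=K_G$ with radius $\kappa^*$. So (1.1) has exactly one root in $U_{\kappa^*}(\theta)$. Any other root is farther from $\theta$, so this one is $T[G]$. That proves (ii), and (3.1) becomes (iii). The last assertion follows from (ii), since $\kappa$ was arbitrary. ∎

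## 4. FRÉCHET DIFFERENTIABILITY

As in the original theorem, $K_F$ is now assumed to have a derivative that is continuous at $\theta$, with value $M(\theta)$ there. It is enough that $JK_F(\tau)\to M(\theta)$ as $\tau\to\theta$ through points of differentiability.

**Theorem 4.1:** *Suppose that $K_F$ has this property, that conditions A′ hold for the metric $d_*$, and that*

$$\int_R\psi(x,\theta)\,d(G-F)(x)=O(d_*(G,F)). \tag{4.1}$$

*Then $T$ is Fréchet differentiable at $F$ with respect to $(\mathcal G,d_*)$, and*

$$T_F'(G-F)=-M(\theta)^{-1}\int_R\psi(x,\theta)\,d(G-F)(x).$$

**Proof of Theorem 4.1:** Here $\partial K_F(\theta)=\{M(\theta)\}$, and $M(\theta)$ is nonsingular by $A_3'$. Since $\eta$ in Theorem 3.1 is arbitrary, (3.2) holds with $A_G\to M(\theta)$ as $d_*(G,F)\to0$. By $A_0'$, the integral in (4.1) equals $K_G(\theta)$. Continuity of matrix inversion now gives

$$T[G]-\theta-T_F'(G-F)=\big(M(\theta)^{-1}-A_G^{-1}\big)K_G(\theta)=o(1)\,O(d_*(G,F)).\qquad∎$$

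**Remark 4.1:** Lemma 3.1 ignores null sets. For locally Lipschitz $K_G$, parts (ii) and (iii) of Theorem 3.1, and hence Theorem 4.1, therefore remain true when the inclusion in $A_4'$ is replaced by

$$JK_G(\tau)\in\partial K_F(\tau)+\delta B\quad\text{for almost every }\tau\in D. \tag{4.2}$$

The exceptional set may depend on $G$. Thus $\partial K_G$ need not be computed in applications.

## 5. EXAMPLES AND CONCLUSION

Consider first Proposal 2 of Huber (1964) at the normal distribution $F(x)=\Phi((x-\theta_1)/\theta_2)$. For $k>0$ and $\tau_2>0$, put

$$v=v(x,\tau)=\max\Big\{-k,\min\Big(k,\frac{x-\tau_1}{\tau_2}\Big)\Big\},\qquad\psi(x,\tau)=(v,\ v^2-\beta)^{\mathsf T},$$

where $\beta=\int\min(k^2,u^2)\,d\Phi(u)$. Then $K_F(\theta)=0$. Also $\psi$ is bounded, continuous, and locally Lipschitz in $\tau$ uniformly in $x$. This gives $A_0'$–$A_2'$. The total variation of $\psi(\cdot,\tau)$ is finite and does not depend on $\tau$. Integration by parts therefore gives (4.1) and the first half of $A_4'$ for $d_k$.

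If neither of the points $\tau_1\pm k\tau_2$ is an atom of $G$, dominated convergence yields

$$JK_G(\tau)=-\int_{(\tau_1-k\tau_2,\ \tau_1+k\tau_2)}\frac1{\tau_2}\begin{pmatrix}1&v\\2v&2v^2\end{pmatrix}dG(x).$$

The excluded $\tau$ lie on countably many lines, which form a null set. For $G=F$ nothing is excluded and $JK_F$ is continuous. The matrix $M(\theta)$ is diagonal with negative diagonal entries, so $A_3'$ holds. As $\tau$ ranges over $D$, the entries of the integrand form a bounded equicontinuous class, so Theorem 2.1 gives (4.2).

Hence $T$ is Fréchet differentiable at $F$ for $d_k$. The same follows for the Lévy and Prokhorov metrics, because

$$d_k(G,F)\le(1+b)\,d_L(G,F)\le(1+b)\,d_p(G,F),$$

where $b$ bounds the density of $F$.

B.R. Clarke (1986) left open whether $T$ is Fréchet differentiable at an empirical distribution that has an observation exactly at a corner of $\psi$. It need not be. Take $\psi(x,\tau)=\max\{-1,\min(1,x-\tau)\}$, and let $F$ be the empirical distribution of the sample $-1,0,2$. Then $\theta=0$, and

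$$K_F(\tau)=-2\tau/3\ \text{ on }[-1,0],\qquad K_F(\tau)=-\tau/3\ \text{ on }[0,1].$$

For $0<t<1/4$, let $G_t^\pm=(1-t)F+t\delta_{\pm2}$, where $\delta_x$ is the unit mass at $x$, and let $G_t^0=(G_t^++G_t^-)/2$. All three distributions are within $t$ of $F$ in each of $d_k$, $d_L$ and $d_p$. Their unique roots are

$$T[G_t^+]=\frac{3t}{1-t},\qquad T[G_t^-]=-\frac{3t}{2(1-t)},\qquad T[G_t^0]=0.$$

An expansion (1.2) with $T_F'$ linear would force $T[G_t^+]+T[G_t^-]-2T[G_t^0]=o(t)$, which is false.

The examples separate two kinds of corner. Under conditions A′, corners of $K_G$ are no obstacle to the representation (3.2), since they can be averaged away. A corner of $K_F$ at $\theta$ can prevent $A_G$ from converging, and differentiability may then fail.

## 6. APPENDIX

The argument is the usual approximation by step functions, familiar from work on uniformity in weak convergence (cf. Ranga Rao 1962).

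**Proof of Theorem 2.1:** Put $d=d_k(G,F)$. Every interval $Q$, whichever endpoints it includes, satisfies $|G\{Q\}-F\{Q\}|\le2d$.

Given $\eta>0$, choose a compact interval $S$ with $F\{E\setminus S\}<\eta$. Then $G\{E\setminus S\}<\eta+2d$. By equicontinuity and compactness, $S$ can be partitioned into intervals $Q_1,\dots,Q_m$ on each of which every $f\in\mathcal A$ oscillates by at most $\eta$. Pick $y_j\in Q_j$. For $f\in\mathcal A$ and an interval $I$, the step function $s=\sum_jf(y_j)1_{I\cap Q_j}$ satisfies

$$|f1_I-s|\le\eta+H1_{E\setminus S}.$$

Consequently

$$\left|\int_If\,d(G-F)\right|\le\left|\int s\,d(G-F)\right|+\int|f1_I-s|\,d(G+F)\le2mHd+2\eta+2H(\eta+d).$$

The bound does not depend on $f$ or $I$. Choose $\eta$ with $2(1+H)\eta<\delta/2$, which fixes $m$. Then choose $\epsilon$ with $2(m+1)H\epsilon<\delta/2$. ∎
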